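# Learning Helped by Concept Drift: Symmetry Breaking and Critical Exponents in Networks with Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a teacher network with a fixed number of hidden units, $N$-dimensional Gaussian inputs and binary labels, whose weights drift at random and decorrelate after $T$ examples. Such a teacher can be far easier to learn than a frozen one. For Ornstein–Uhlenbeck drift we determine the critical $T$, up to a factor $N^{o(1)}$, for every nonconstant output function and every positive definite drift matrix. It is $N^{\max(1,\kappa/2)}$, where $\kappa$ is a leap exponent computed over the drift-invariant subspaces only. Above this value a polynomial-time student reaches vanishing error from $O(T)$ examples. Below it no student making polynomially many statistical queries does so, however long the stream.

In particular, every monotone teacher is learned to any fixed accuracy from $O(N)$ examples if its units drift at distinct and sufficiently small rates of order $1/N$. Frozen monotone teachers can force statistical query students to use any prescribed power of $N$. If the weight vectors are kept on the unit sphere, $T\gg N^3$ suffices for all monotone teachers, even with equal rates. For this spherical drift we also give an $N$-dependent teacher with two units that is learned in polynomial time while it moves by only $O(1/N)$. When frozen, it defeats every efficient algorithm, unless worst-case lattice problems have efficient quantum approximation algorithms.

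## I. Introduction

Theories of learning in a changing environment treat the change as a cost. In computational learning theory, the error bounds grow with the distance that the target covers between examples [2–4]. In statistical mechanics, a drifting perceptron leaves a residual error that grows as a power of the drift [1,5].

Networks with hidden units meet a second obstacle, present even without drift. The student finds some combinations of the teacher's weight vectors and then stays on a plateau. The classical example is the permutation-symmetric plateau of the committee machine [6]. For frozen teachers with Gaussian inputs, the cost of leaving the plateaus is now well understood [7–9]. Damian, Lee and Bruna [10] identified an integer $\kappa_0$, the generative leap exponent, such that order $N^{\max(1,\kappa_0/2)}$ examples suffice in polynomial time. This power cannot be lowered by low-degree methods [10] or by statistical queries [11]. It can be lowered by changing the distribution of the inputs [12,13].

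In their concluding remarks, Vicente, Kinouchi and Caticha [1] asked how these two phenomena interact. They suggested that drift might speed up the breaking of permutation symmetry and so change the plateaus. Later evidence pointed the other way. Straat *et al.* [14] studied gradient descent in soft committee machines and found that drift increases the error and, when strong, prevents specialization. Speed-ups from changing goals have been seen in simulated evolution [15], but we know of no earlier theorem in which random drift of a teacher's weights lowers the exponent $\kappa_0$.

Here we show that the suggestion of [1] is correct, and we determine which plateaus the drift removes. Two mechanisms are involved.

The first uses old weights. Suppose the Hebb vector points along $B_1+B_2$ and the two units decorrelate at different rates. An old copy of that vector then has unequal overlaps with the present $B_1$ and $B_2$, so the symmetry is broken by waiting. In general, a plateau survives only if its subspace is invariant under the drift. This is related to Kalman's observability criterion [16] and to the separation of sources by delayed correlations [17].

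The second mechanism works when all the rates are equal, provided that each weight vector stays on the unit sphere, as in [1]. A vector on a sphere cannot move along itself. The fluctuations of the Hebb vector are therefore weaker in the directions of the hidden units, and their covariance reveals those directions. Local covariances of diffusions were used in a related way for nonlinear component analysis by Singer and Coifman [18].

Some restrictions hold throughout. The inputs are Gaussian, the labels are binary, and the number of hidden units is fixed as $N\to\infty$. Lower bounds above the linear scale are for statistical queries, except in Section V, where they cover all efficient algorithms under a lattice assumption.

Section II defines the model and builds a student from modulated Hebbian steps. Section III analyzes the two mechanisms, proves the lower bounds and collects the critical exponents. Sections IV and V give two teachers for which the gain from drift is large. Section VI concludes.

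## II. The Hebbian approach

### A. Teacher and drift

The teacher is a matrix $B\in\mathbb R^{N\times K}$ with columns $B_1,\dots,B_K$. An input $x\sim\mathcal N(0,I_N)$ produces the fields $z=B^\top x$ and a label $\sigma=\pm1$ with conditional mean
$$g_B(x)=g(B^\top x).$$
The output function $g:\mathbb R^K\to[-1,1]$ is measurable and not almost everywhere constant. It represents all the upper layers and any label noise. Except in Section V, it does not depend on $N$.

A student outputs a function $\hat g$ with values in $[-1,1]$. Its error is
$$\mathcal E=\|\hat g-g_B\|^2,$$
where $B$ is the current teacher. Norms and inner products of functions are those of $L^2$ under the input distribution. If $g=\pm1$, then $\mathcal E$ bounds the generalization error of $\operatorname{sign}\hat g$.

Example $\mu$ has a fresh input and is labelled by $B^\mu=B(\mu/T)$. The integer $T=T(N)$ is the *coherence time*, and $B(s)$ is one of two stationary diffusions, driven by a standard Brownian matrix $\Xi$.

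**Free drift.** For a fixed symmetric positive definite $K\times K$ matrix $D$,
$$dB=-BD\,ds+\sqrt{2/N}\;d\Xi\,D^{1/2}.\tag{1}$$
The stationary entries are independent $\mathcal N(0,1/N)$ variables.

**Normalized drift.** Here $D=\operatorname{diag}(D_1,\dots,D_K)$ with $D_l>0$. With $P_l=I-B_lB_l^\top$,
$$dB_l=-D_l(1-1/N)B_l\,ds+\sqrt{2D_l/N}\;P_l\,d\Xi_l .\tag{2}$$
The columns are independent Brownian motions on the unit sphere. For $T=N$ this is the continuous form of the random drift of [1,5], applied to each unit.

In both cases $\|B^\top B-I\|$ is $O(N^{-1/2})$ in every $L^q$. Equations (1) and (2) also give
$$\mathbb E\sup_{s\le s_0}\|B(s)-B(0)\|^2=O(s_0)\quad(s_0\le1),\qquad B(s+1)^\top J=e^{-D}B(s)^\top J+o_P(1).\tag{3}$$
Here $J$ is any vector of norm $O_P(1)$ that is known at time $s$, and the subscript $P$ means "in probability". Matrix norms are operator norms unless marked $F$.

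### B. Plateaus and their orders

Let $\varphi_C$ be the centred Gaussian density with covariance $C$, and put
$$G_C(t)=\int g(z)\,\varphi_C(z-it)\,dz,\qquad G=G_I .$$
This function is analytic in $(C,t)$. On compact sets its derivatives are bounded uniformly over all $g$. If $C=B^\top B$ is invertible, Gaussian conditioning gives
$$\mathbb E\big[g_B(x)e^{ia\cdot x}\big]=e^{-|a|^2/2}\,G_C(B^\top a).\tag{4}$$

For a subspace $U\subseteq\mathbb R^K$, split a standard Gaussian vector as $z=z_U+z_\perp$. We call $U$ a *plateau* if
$$\mathcal E_U=\mathbb E\big(g(z)-\mathbb E[g\mid z_U]\big)^2>0 .$$
This is the error of a student who knows the fields in $U$ and nothing else.

Let $L_j(U)$ be the span of the real and imaginary parts of the vectors $\nabla\partial^\beta G(t)$, for $t\in U$ and multi-indices $|\beta|<j$. It increases with both $j$ and $U$. The spaces $L_j(\{0\})$ stabilize at a subspace $V$.

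By analyticity, $\partial_uG\equiv0$ exactly when $u\perp V$. By (4) and Fourier uniqueness, $g$ is a function of $z_V$, and $U$ is a plateau exactly when $V\not\subseteq U$. The *order* of a plateau is
$$k(U)=\min\{j:\ L_j(U)\not\subseteq U\}.$$
It is bounded over all plateaus, because $L_j(U)\supseteq L_j(\{0\})=V$ for large $j$.

There is an equivalent description in terms of the Hermite tensors, defined by $e^{w\cdot x-|w|^2/2}=\sum_j\langle H_j(x),w^{\otimes j}\rangle/j!$. For $t\in U$ and $w\perp U$,
$$G(t+w)=e^{|t|^2/2}\sum_j\frac{i^j}{j!}\big\langle\mathbb E[g(z)e^{it\cdot z}H_j(z_\perp)],w^{\otimes j}\big\rangle .$$
Hence
$$k(U)=\min\{j\ge1:\ \mathbb E[g\,H_j(z_\perp)\mid z_U]\neq0\}.\tag{5}$$

We use three exponents, each a maximum over plateaus:
$$\kappa_0=\max_Uk(U),\qquad \kappa_D=\max_{DU\subseteq U}k(U),\qquad \kappa_{\rm unit}=\max_{U\text{ coordinate}}k(U).\tag{6}$$
A coordinate subspace is one spanned by some of the basis vectors $e_l$, so it corresponds to a set of hidden units. The exponent $\kappa_0$ is that of [10]. We have $\kappa_D=\kappa_0$ if $D$ is a multiple of the identity, and $\kappa_D=\kappa_{\rm unit}$ if $D$ is diagonal with distinct entries.

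### C. Modulated Hebbian steps

The student keeps a list $J=(J_1,\dots,J_r)$ of vectors, initially empty. Each step begins by drawing a *seed*, made of $\xi\sim\mathcal N(0,I_r)$ and a uniform phase $b$. The seed defines the modulation function
$$W(x)=\cos(a\cdot x+b),\qquad a=J\xi .$$
The step estimates the tensor $M_j=\mathbb E[g_B\,W H_j]$, which we view as an $N\times N^{j-1}$ matrix.

**Hebb step of order $j$.** Let $\hat M$ and $\hat M'$ be the averages of $\sigma W(x)H_j(x)$ over two consecutive blocks of $n$ examples. If $j=1$, append $\hat M$ to the list. If $j\ge2$, append the $K+1$ leading left singular vectors of $\hat M'\hat M^\top$.

A *sweep of order $k$* consists of one step of each order $1,\dots,k$. For $j=1$ the step is an online modulated Hebb rule. The higher orders adapt tensor unfolding [10,19], and the modulation is a random Fourier feature [20].

Put $n_k=N$ for $k\le2$ and $n_k=N^{k/2}\log^2N$ for $k\ge3$. When $T/n_k\to\infty$ we take $n=\lceil\sqrt{Tn_k}\rceil$, so that $n_k\ll n\ll T$.

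Write $M_j=\operatorname{Re}(e^{ib}M_j^c)$, where $M_j^c=\mathbb E[g_B\,e^{ia\cdot x}H_j]$. By (4),
$$\sum_j\frac{i^j}{j!}\langle M^c_j,w^{\otimes j}\rangle=e^{-|a|^2/2-a\cdot w}\,G_C\big(B^\top(a+w)\big).\tag{7}$$
Thus $M_j$ is a combination of tensor products of $a,B_1,\dots,B_K$, with coefficients that are smooth in $b$ and in the inner products of these vectors. Its rank is at most $K+1$.

**Lemma 1.** *Let $j\le k$ and $|a|=O_P(1)$, and evaluate $M_j$ at the start of the step. If $j=1$, the appended vector is $M_1+o_P(1)$. If $j\ge2$ and $P$ projects on the appended vectors, then $\|(I-P)M_j\|_F=o_P(1)$.*

*Proof.* Condition on the past, the seed and the whole path of the teacher. The examples of the step are then independent. Write $\hat M=\bar M+E$ and $\hat M'=\bar M'+E'$, where the bars denote conditional means. By (3) and (7), both means are $M_j+o_P(1)$. Each centred summand $Y$ satisfies
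$$\mathbb E\langle Y,A\rangle^2\le j!\,\|A\|_F^2\quad\text{for every tensor }A.\tag{8}$$

For $j=1$ this gives $\mathbb E|E|^2\le N/n\to0$. For $j=2$, the variables $u^\top Yu$ with $|u|=1$ are uniformly subexponential. Bernstein's inequality and a $1/4$-net of the sphere give $\|E\|,\|E'\|=O_P(\sqrt{N/n})$.

For $j\ge3$ we use the following inequality [21]. For independent centred $d_1\times d_2$ matrices $Z_\mu$,
$$\Big(\mathbb E\big\|\textstyle\sum Z_\mu\big\|^2\Big)^{1/2}\le c\log(d_1+d_2)\Big[\sqrt v+\big(\mathbb E\max_\mu\|Z_\mu\|^2\big)^{1/2}\Big],$$
where $v=\max(\|\sum\mathbb EZ_\mu Z_\mu^\top\|,\|\sum\mathbb EZ_\mu^\top Z_\mu\|)$ and $c$ is absolute.

Take $Z_\mu=Y_\mu A$, where $A$ is fixed, has $d$ columns with $N\le d\le N^{j-1}$, and has norm at most one. By (8), $v\le j!\,nd$ and $\mathbb E\|Z_\mu\|_F^2\le j!\,Nd$. Gaussian hypercontractivity, applied to $H_jA$, bounds the $L^6$ norm of $\|Z_\mu\|_F$ by $O(\sqrt{Nd})$. The maximum therefore contributes $O(n^{1/6}\sqrt{Nd})$. This is $O(\sqrt{nd})$, since $n\ge N^{3/2}$. Thus
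$$\|EA\|=O_P\big(\sqrt{d/n}\,\log N\big),$$
and the same holds for $E'$.

Apply this to $E$ with $A=I$ and with $A\propto\bar M'^\top$. Apply it to $E'$ with $A\propto\hat M^\top$, which is independent of $E'$. We obtain
$$\|\hat M'\hat M^\top-\bar M'\bar M^\top\|\le\|E'\hat M^\top\|+\|E\bar M'^\top\|=O_P\Big(\sqrt{\tfrac Nn}\log N+\tfrac{N^{j/2}}n\log^2N\Big).$$

So $\hat M'\hat M^\top=M_jM_j^\top+o_P(1)$ for every $j\ge2$. Its $(K+2)$-th singular value is $o_P(1)$, and hence so is $\|(I-P)M_jM_j^\top\|$. The bounded rank of $M_j$ gives the claim. ∎

### D. The macroscopic description

Our students make a bounded number of steps, possibly separated by *pauses* in which $T$ examples are ignored. Consider the seeds together with all inner products among the list vectors and the teacher's columns at the ends of the steps and pauses. These finitely many macroscopic variables are tight. Every sequence of dimensions therefore has a subsequence on which they converge in law.

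We realize the limiting Gram matrix by vectors in a Euclidean space of fixed dimension. In this limit:

- The teacher's columns are orthonormal and do not move during a step.
- A pause multiplies the overlaps $B^\top J$ by $e^{-D}$.
- Each seed keeps its law and is independent of the inner products that precede it.
- The range of $M_j$ lies in the span of the vectors appended by its step.

The last property holds because the squared errors in Lemma 1 are continuous functions of the macroscopic variables.

Let $S$ be the span of the list in the limit. The order parameter is the *overlap space*
$$R=B^\top S\subseteq\mathbb R^K .$$
A vector $u$ is orthogonal to $R$ exactly when $Bu$ is orthogonal to the whole list. A step can only enlarge $R$, and a pause replaces it by $e^{-D}R$.

**Lemma 2.** *Almost surely, if a sweep of order $k$ leaves $R$ unchanged, then $L_k(R)\subseteq R$.*

*Proof.* Otherwise $R$ is a plateau of some order $j\le k$. There are then $u\perp R$ and directions $u_2,\dots,u_j$ such that $f=\partial_u\partial_{u_2}\cdots\partial_{u_j}G$ is not identically zero on $R$. All derivatives of $\partial_uG$ of order below $j-1$ vanish on $R$.

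In the step of order $j$ we have $a\cdot Bu=0$ and $B^\top a\in R$. Differentiating (7) gives
$$i^jM_j^c(Bu,Bu_2,\dots,Bu_j)=e^{-|a|^2/2}f(B^\top a).$$
The vector $B^\top a$ is a nondegenerate Gaussian on $R$, and $f$ is analytic. The right side is therefore almost surely nonzero. Since $b$ is uniform, the same entry of $M_j$ is almost surely nonzero. The new list is then not orthogonal to $Bu$, so $R$ has grown. ∎

The next lemma shows that overlaps of any nonzero size are enough.

**Lemma 3.** *Suppose a student reaches $R\supseteq V$ almost surely in every subsequential limit. Then $K$ more steps of order one, followed by a regression on one more block, give $\mathbb E\mathcal E\to0$.*

*Proof.* We first work in the limit. Suppose $Bu\notin S$ for some $u\in V$. Let $w\ne0$ be the component of $Bu$ orthogonal to $S$, and put $u'=B^\top w$.

Since $u'\cdot u=|w|^2$, the vector $u'$ is not orthogonal to $V$. Because $G(t)$ depends only on the projection of $t$ on $V\subseteq R$, the function $\partial_{u'}G$ is not identically zero on $R$. By (7),
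$$i\,M_1^c\cdot w=e^{-|a|^2/2}\,\partial_{u'}G(B^\top a).$$
As in Lemma 2, $M_1\notin S$ almost surely. On the other hand, $M_1\in S+BV$. The codimension of $S$ in $S+BV$ thus drops by one, and $K$ steps give $BV\subseteq S$.

The distance from a vector to a span is an upper semicontinuous function of the Gram matrix. Hence, at finite $N$, the distance from $Bu$ to the span of the list tends to zero in probability for each $u\in V$.

Let $O$ be an orthonormal basis of that span, whose dimension $r$ is bounded. On a new block, estimate by empirical means the coefficients of $\sigma$ in the orthonormal Hermite polynomials of $O^\top x$ of degree at most $\log N$. Sum the series and clip it to $[-1,1]$. The total variance is at most $(1+\log N)^r/n\to0$.

For the bias, approximate $g$ in Gaussian $L^4$ by a bounded Lipschitz function $g'$ of $z_V$. When $B^\top B$ is near $I$, Cauchy–Schwarz gives $\|g_B-g'_B\|\le2\|g-g'\|_{L^4}$. Replacing any teacher of the block by $OO^\top B$ changes $g'_B$ by $o_P(1)$. The resulting function of $O^\top x$ has a Hermite tail of squared norm $O(1/\log N)$, by the Poincaré inequality. Now let $N\to\infty$ and then $g'\to g$. ∎

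## III. Learning from the drift

### A. Old weights

**Theorem 1.** *Let the drift be free or normalized, let $k\ge\kappa_D$, and suppose $T/n_k\to\infty$. There is a student that achieves $\mathbb E\mathcal E\to0$ from $(K^2+o(1))T$ examples, in time polynomial in $N$ and $T$. It needs to know only $K$, $k$ and $T$. For $k=1$ it is an online modulated Hebbian algorithm with a final regression, and stores $O(N)$ numbers.*

*Proof.* A round consists of $K+1$ sweeps of order $k$ followed by a pause. The dimension of $R$ can grow at most $K$ times, so one of these sweeps leaves $R$ unchanged. By Lemma 2 and the monotonicity of $L_k$, a round that starts from $R$ ends with an overlap space containing
$$e^{-D}\big(R+L_k(R)\big).\tag{9}$$

In particular, a $D$-invariant subspace of $R$ is never lost. Suppose $R$ contains a $D$-invariant plateau $U$. Iterating (9), after $K$ rounds it contains
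$$U'=U+\sum_{i=1}^Ke^{-iD}L_k(U).$$
By the Cayley–Hamilton theorem, $U'$ is invariant under $e^{-D}$. Both $D$ and $e^{D}$ are polynomials in $e^{-D}$, so $U'$ is $D$-invariant and contains $L_k(U)$. Since $k(U)\le\kappa_D\le k$, it is strictly larger than $U$.

Starting from $U=\{0\}$, at most $K$ such enlargements give an invariant subspace containing $V$. Hence $K^2$ rounds give $R\supseteq V$, and Lemma 3 applies. The steps use $o(T)$ examples in total. ∎

By stationarity, the same guarantee holds at any later time if the student is run on the most recent examples.

### B. Fluctuations of the Hebb vector

When the rates are equal, a pause does not change $R$. Under normalized drift there is a second source of information.

Fix the modulation and regard $h=M_1$ as a function of $B$. Its Jacobian with respect to $B_l$ is the symmetric matrix
$$A_l=-\nabla_a^2v_l,\qquad v_l=\operatorname{Re}\big[-ie^{ib}e^{-|a|^2/2}\,\partial_lG_C(B^\top a)\big].\tag{10}$$
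Indeed, for smooth $g$ with bounded gradient, the Jacobian is $\mathbb E[\partial_lg\,W\,xx^\top]$, and (4) gives $\mathbb E[\partial_lg\,W]=v_l$. The general case follows by mollification, under which all derivatives of $G_C$ converge locally uniformly.

By (10), $A_l-v_lI$ is supported on the span of $a$ and the columns of $B$. The same is then true of $Q-q_0I$, where
$$Q=\sum_lD_l\,A_lP_lA_l,\qquad q_0=\sum_lD_lv_l^2 .$$

**Fluctuation step.** Draw a seed. Let $\hat h_1,\dots,\hat h_{2m}$ be the averages of $\sigma W(x)x$ over $2m$ consecutive blocks of length $\ell$. Form
$$\hat Q=\frac1{m\lambda}\sum_{i=1}^m\Delta_i\Delta_i^\top,\qquad\Delta_i=\hat h_{2i}-\hat h_{2i-1},\qquad\lambda=\frac{4\ell^2+2}{3\ell NT}.$$
Append the eigenvectors of the $K+1$ largest and the $K+1$ smallest eigenvalues.

**Lemma 4.** *Let the drift be normalized, and suppose*
$$\eta=\sqrt{N/m}+\sqrt{m\ell/T}+\sqrt{NT}/\ell\to0 .$$
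*Then $\|\hat Q-Q\|=O_P(\eta)$, with $Q$ evaluated at the start of the step. The bound is uniform over $g$, over bounded $a$, and over starting teachers with $\|(B^\top B)^{-1}\|$ bounded.*

*Proof.* Given the path of the teacher, the mean of $\Delta_i$ is $\int\omega_i(s)\,dh(B(s))$. The weight $\omega_i$ takes the values $1/\ell,2/\ell,\dots,1,\dots,1/\ell$ on consecutive intervals of length $1/T$. The weights have disjoint supports, and $(2/N)\int\omega_i^2=\lambda$.

Fix $\Lambda>1$, and freeze the coefficients below once $B$ has moved a distance $\Lambda\eta$. By (3), which holds for (2) from any start, this happens during the step with probability $O(\Lambda^{-2})$.

Before that time the first two derivatives of $h$ are bounded, by (7). Itô's formula gives
$$dh=\sum_l\sqrt{2D_l/N}\;A_lP_l\,d\Xi_l+O(1)\,ds .$$
Accordingly, write $\Delta_i/\sqrt\lambda=X_i+Y_i+Z_i$, where the three terms come from the stochastic integral, the $ds$ term and the sampling error.

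Given the past, $X_i$ is centred and has covariance $Q+O(\Lambda\eta)$. It is subgaussian with a bounded constant, since each of its unit projections has bounded quadratic variation. The martingale Bernstein inequality and a $1/4$-net give
$$\Big\|\frac1m\sum_iX_iX_i^\top-Q\Big\|=O_P\big(\sqrt{N/m}+\Lambda\eta\big).$$

Next, $|Y_i|=O(\sqrt{N\ell/T})=O(\eta)$, because $m\ge N$. Finally, given the path, the $Z_i$ are independent, centred and subgaussian with constant $O((\ell\lambda)^{-1/2})=O(\sqrt{NT}/\ell)$.

The $N\times m$ matrices with columns $Y_i/\sqrt m$ and $Z_i/\sqrt m$ therefore have norm $O_P(\eta)$. Expanding $\hat Q$ and taking $\Lambda$ large proves the lemma. ∎

By Weyl's inequality, the eigenvalues of $\hat Q$ that were not selected are all $q_0+o_P(1)$. In the limit of Section II D, the range of $Q-q_0I$ thus lies in the span of the appended vectors.

**Theorem 2.** *Let the drift be normalized, with any positive rates, equal or not. Let $k\ge\max(3,\kappa_{\rm unit})$ and suppose $T/(N^3+n_k)\to\infty$. There is a student, knowing only $K$, $k$ and $T$, that achieves $\mathbb E\mathcal E\to0$ from $o(T)$ examples in time polynomial in $N$ and $T$.*

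*Proof.* Put $\tau=T/N^3$, $m=\lceil N\tau^{1/4}\rceil$ and $\ell=\lceil N^2\tau^{2/3}\rceil$. Then $\eta\to0$ and $m\ell=o(T)$. A round now consists of a sweep of order $k$ and a fluctuation step. We show that each round almost surely enlarges $R$ unless $R\supseteq V$. Then $K$ rounds and Lemma 3 finish the proof.

Suppose a round leaves a plateau $R$ unchanged. By Lemma 2, $L_k(R)\subseteq R$. So for $u\perp R$, the function $\partial_uG$ vanishes on $R$ together with its first two derivatives. Also $a\cdot Bu=0$. Equation (10) now gives $A_lBu=v_lBu$, and therefore
$$(Bu)^\top(Q-q_0I)\,Bu=-\sum_lD_l\,v_l^2\,u_l^2 .\tag{11}$$

The left side is zero, because $Bu$ is orthogonal to the new list. All terms on the right have the same sign, so each vanishes. If $e_l\notin R$, we can choose $u\perp R$ with $u_l\neq0$, and then $v_l=0$. By the randomness of the seed, this has probability zero unless
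$$\partial_lG\equiv0\ \text{ on }R\qquad\text{whenever }e_l\notin R.\tag{12}$$

Let $U$ be the span of the $e_l$ that lie in $R$. It is a coordinate plateau, so its order $j$ is at most $k$. Hence
$$\partial_l\partial_{u_2}\cdots\partial_{u_j}G(t)\ne0$$
for some $t\in U$, some $e_l\notin R$ and some directions $u_2,\dots,u_j$.

Split each $u_i$ into its components along $R$ and $R^\perp$. Every term with a component along $R^\perp$ vanishes, since $t\in R$ and $L_k(R)\subseteq R$. The remaining term is a derivative of $\partial_lG$ along $R$, and it vanishes by (12). This is a contradiction. ∎

### C. Plateaus that never end

For the lower bounds we adapt the statistical query model [22] to a stream of $p$ examples. A *query* is a family of square-integrable functions $\phi_1,\dots,\phi_p$. It asks for the mean of $\sum_\mu\sigma^\mu\phi_\mu(x^\mu)$ given the teacher's path, namely $\sum_\mu\langle\phi_\mu,g_{B^\mu}\rangle$. The answer may be wrong by the sampling scale
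$$\epsilon=\Big(\sum_\mu\|\phi_\mu\|^2\Big)^{1/2}.$$

Since the labels are binary and the input law is known, the mean of every additive statistic reduces to this form. A query may cover a short window or the entire past, and queries may be adaptive. A lower bound asserts that some rule for giving valid answers defeats the student. The students of Theorems 1 and 2 read the examples themselves; we do not claim that they tolerate adversarial answers.

**Theorem 3.** *Let $U$ be a plateau of order $k$, and fix $\delta>0$.*

*(a) Let the drift be free and $U$ be $D$-invariant, or let the drift be normalized and $U$ be a coordinate subspace. If $T\le N^{k/2-\delta}$, every student making $N^{O(1)}$ queries has $\mathbb E\mathcal E\ge\mathcal E_U-o(1)$, uniformly in $p$.*

*(b) If the teacher is drawn from either stationary law and then frozen, the same bound holds for $p\le N^{k/2-\delta}$, with no invariance assumption on $U$.*

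*(c) Under either drift, if $T=o(N)$, every student with full access to the examples has $\mathbb E\mathcal E\ge\operatorname{Var}g-o(1)$, uniformly in $p$.*

Let $B_U$ and $B_\perp$ be the restrictions of $B$ to $U$ and $U^\perp$. Put $F=g-\mathbb E[g\mid z_U]$ and $F_B(x)=F(B^\top x)$. The following estimate uses moments of pair correlations, as is usual for statistical queries (see [23]).

**Lemma 5.** *Under either stationary law, for every even $q$ there is a function $\Gamma$ of $B_U$ such that*
$$\mathbb E\big[\langle\phi,F_B\rangle^q\mid B_U\big]\le\Gamma\,\|\phi\|^q\quad\text{for all }\phi,$$
*and $\mathbb E\Gamma\le c_qN^{-kq/4}$. In the cases of Theorem 3(a), $\Gamma\le c_qN^{-kq/4}$ almost surely.*

*Proof.* Let $B'$ be a conditionally independent copy of $B$ given $B_U$. The left side equals $\langle\phi^{\otimes q},\mathbb E[F_B^{\otimes q}\mid B_U]\rangle$. By Cauchy–Schwarz we may take
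$$\Gamma^2=\mathbb E\big[\langle F_B,F_{B'}\rangle^q\mid B_U\big].$$

Let $O$ be an orthonormal basis of the range of $B_U$, and let $\Sigma$ be the Gram matrix of $(O,B_\perp,B'_\perp)$. Put $\tilde F(y,w)=F(B_U^\top Oy,w)$. When $\|\Sigma-I\|\le1/2$,
$$\langle F_B,F_{B'}\rangle=\int\tilde F(y,w)\,\tilde F(y,w')\,\varphi_\Sigma(y,w,w')\,dy\,dw\,dw'.$$
Here $|\tilde F|\le2$. By (5), for almost every $y$ the function $\tilde F(y,\cdot)$ is orthogonal to all polynomials of degree below $k$.

Expand the integral in $\Sigma$ around $I$. A derivative of order $j$ of $\varphi_\Sigma$ at $I$ is $\varphi_I$ times a polynomial of degree at most $2j$. If $j<k$, each monomial has degree below $k$ in $w$ or in $w'$, so it contributes zero. Taylor's theorem, with the trivial bound for $\|\Sigma-I\|>1/2$, gives
$$|\langle F_B,F_{B'}\rangle|\le c\,\min(1,\|\Sigma-I\|)^k .$$

It remains to check that this minimum is $O(N^{-1/2})$ in every moment. In the cases of Theorem 3(a), $B_\perp$ and $B'_\perp$ are independent of each other and of $O$, with Gaussian or spherical columns. The bound then holds for each value of $B_U$.

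In general, $O^\top B_\perp$ and $B_\perp^\top B_\perp-I$ are $O(\|B^\top B-I\|)$ when that norm is below $1/2$, and likewise for $B'$. The components of $B_\perp$ and $B'_\perp$ orthogonal to $O$ are conditionally independent and rotation invariant, so their inner products are $O(N^{-1/2})$ in every moment. This gives the bound on average. ∎

*Proof of Theorem 3.* (a) The paths of $B_U$ and $B_\perp$ are independent. Let $\mathcal G$ be generated by the entire path of $B_U$ and by the student's random choices. Call the conditional expectation of a query's true value given $\mathcal G$ its *neutral answer*. The oracle gives this answer whenever it is valid, and the true value otherwise.

Consider the run in which all answers are neutral. Its queries and its output are $\mathcal G$-measurable. The error of a neutral answer is $\sum_\mu X_\mu$, where $X_\mu$ is $\langle\phi_\mu,F_{B^\mu}\rangle$ minus its mean given $\mathcal G$. We work conditionally on $\mathcal G$. Lemma 5 gives $\|X_\mu\|_q=O(N^{-k/4}\|\phi_\mu\|)$.

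The diffusion $B_\perp$ has a spectral gap $c>0$ independent of $N$. By interpolation between $L^2$ and $L^\infty$, its semigroup at time $s$ has norm at most $2e^{-2cs/q}$ on centred functions in $L^q$. Extend the process to negative times, let $\mathcal F_s$ be its past, and set
$$d_{\mu,i}=\mathbb E[X_\mu\mid\mathcal F_{\mu/T-i}]-\mathbb E[X_\mu\mid\mathcal F_{\mu/T-i-1}].$$
Then $X_\mu=\sum_{i\ge0}d_{\mu,i}$ and $\|d_{\mu,i}\|_q\le4e^{-2ci/q}\|X_\mu\|_q$.

For fixed $i$, and for $\mu$ in one residue class modulo $T$, the $d_{\mu,i}$ are martingale differences. Burkholder's inequality bounds the $L^q$ norm of their sum by $c_q(\sum_\mu\|d_{\mu,i}\|_q^2)^{1/2}$. Sum over $i$, and then over the $T$ classes using Cauchy–Schwarz. This gives
$$\Big\|\sum_\mu X_\mu\Big\|_q\le c_q'\,\sqrt T\,N^{-k/4}\,\epsilon ,\tag{13}$$
with no dependence on $p$.

Each neutral answer is therefore invalid with probability $O(N^{-\delta q/2})$. For $q$ large, a union bound shows that the actual run coincides with the neutral one with probability $1-o(1)$.

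On the neutral run, with $B=B^p$, the bounded function $\phi=\hat g-(g_B-F_B)$ is $\mathcal G$-measurable. By Lemma 5,
$$\mathcal E=\|\phi-F_B\|^2\ge\|F_B\|^2-2\langle\phi,F_B\rangle=\mathcal E_U+o_P(1).$$

(b) Now the error of a neutral answer is the centred version of $\langle\sum_\mu\phi_\mu,F_B\rangle$, and $\|\sum_\mu\phi_\mu\|\le\sqrt p\,\epsilon$. The answer is invalid with probability $O(p^{q/2}\,\mathbb E\Gamma)=O(N^{-\delta q/2})$. The rest of the proof is unchanged.

(c) Let $I_\mu$ be the mutual information between $B^\mu$ and the first $\mu$ examples. By the logarithmic Sobolev inequalities for the Gaussian and the sphere [24], one drift step contracts relative entropy to the stationary law by a factor $e^{-c/T}$. One example adds at most $\log2$. Hence $I_\mu\le e^{-c/T}I_{\mu-1}+\log2$, and $I_p=O(T)=o(N)$.

For Lipschitz $g$, the map $B\mapsto\langle\hat g,g_B\rangle$ is Lipschitz. Under the stationary law it is subgaussian with variance $O(1/N)$. The entropy inequality gives
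$$\mathbb E\langle\hat g,g_{B^p}\rangle=\mathbb E\langle\hat g,g_{B'}\rangle+o(1),$$
where $B'$ is stationary and independent of the data. The approximation used in Lemma 3 extends this to every $g$.

Two independent teachers are asymptotically orthogonal, so the average of $g_{B'}$ over $B'$ tends in $L^2$ to the constant $\mathbb Eg$. Expanding $\mathcal E$ now gives the claim. ∎

### D. Critical exponents and universality classes

For free drift, Theorems 1 and 3 locate the critical coherence time at $N^{\theta+o(1)}$, where
$$\boxed{\ \theta=\max(1,\kappa_D/2).\ }\tag{14}$$
Above it, $O(T)$ examples suffice. Below it, a statistical query student stays on a plateau however many examples it is given. Since $\kappa_D\le\kappa_0$, this exponent never exceeds that of the frozen teacher.

The scaling of [1] is $T=N/\varepsilon$ with a fixed drift level $\varepsilon$. In that scaling, free drift gives two classes:

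- If $\kappa_D\le2$, the residual error tends to zero when $N\to\infty$ and then $\varepsilon\to0$. This follows from Theorem 1, which holds for every sequence with $T/N\to\infty$.
- If $\kappa_D\ge3$, the residual error of statistical query students stays above a positive constant independent of $\varepsilon$.

The exponents are easy to evaluate in two broad cases.

**Corollary.** *(i) If $g$ is nondecreasing or nonincreasing in each field, then $\kappa_{\rm unit}=1$. (ii) For every $g$ and almost every positive definite $D$, $\kappa_D=k(\{0\})$, the lowest positive degree in the Hermite expansion of $g$.*

*Proof.* (i) If $U$ is a coordinate plateau, $g$ depends on some $z_l$ with $e_l\perp U$. Monotonicity gives $\mathbb E[gz_l]\ne0$, so $k(U)=1$ by (5).

(ii) Put $j=k(\{0\})$ and fix a nonzero vector in $L_j(\{0\})$. Almost every $D$ has simple spectrum and no eigenvector orthogonal to this vector. The vector then lies in no proper invariant subspace, so every invariant plateau has order at most $j$. The plateau $\{0\}$ attains this order. ∎

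Thus a generic drift matrix leaves only the cost of the first plateau. For example, $g=\frac12\operatorname{sign}z_1+\frac12\operatorname{sign}(z_2\cdots z_K)$ has $\kappa_0\ge K-1$, while $\kappa_D=1$ for almost every $D$. Table I collects the results.

**Table I.** The critical exponent $\theta$. In the first row it refers to the number of examples and is known from [10,11].

| Drift | General $g$ | Monotone $g$ |
|---|---|---|
| None | $\max(1,\kappa_0/2)$ | unbounded over $g$ |
| Free, equal rates | $\max(1,\kappa_0/2)$ | unbounded over $g$ |
| Either kind, diagonal $D$ with distinct rates | $\max(1,\kappa_{\rm unit}/2)$ | $1$ |
| Free, almost every $D$ | $\max(1,k(\{0\})/2)$ | $1$ |
| Normalized, any rates | between $\max(1,\kappa_{\rm unit}/2)$ and $\max(3,\kappa_{\rm unit}/2)$ | between $1$ and $3$ |

## IV. A corrugated perceptron

We now justify the entries marked "unbounded". The example has the permutation-symmetric plateau that motivated the question in [1]. For $K=2$, write $z_\pm=(z_1\pm z_2)/\sqrt2$ and $B_\pm=(B_1\pm B_2)/\sqrt2$.

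**Theorem 4.** *For every $k\ge2$ there is a noiseless, monotone, permutation-symmetric teacher*
$$g(z)=\operatorname{sign}\big(z_+-\psi(z_-)\big)$$
*whose symmetric plateau $U=\operatorname{span}(e_1+e_2)$ has order at least $k$.*

*Proof.* We match Gaussian moments on level sets, following an idea used for single-index models in [8]. Let $t_1,\dots,t_k$ and $w_1,\dots,w_k>0$ be the nodes and weights of Gauss–Hermite quadrature. Let $\varphi$ be the standard Gaussian density, and define
$$\Phi_j(d)=\sum_i\int_{t_i-d_i}^{t_i+d_i}H_j(t)\varphi(t)\,dt,\qquad 0\le j<k .$$

The Jacobian at $d=0$ has entries $2H_j(t_i)\varphi(t_i)$, and it is invertible because the nodes are distinct. For small $y$ there is therefore a unique small solution $d(y)$ of $\Phi(d)=(y,0,\dots,0)$, and it is smooth. The quadrature rule gives $d_i'(0)=w_i/(2\varphi(t_i))>0$.

Choose $y_0,c>0$ so that, on $[0,y_0]$, the intervals are disjoint and all $d_i'\ge c$. Put $\psi(t_i\pm d_i(y))=cy$, and put $\psi=cy_0$ outside the intervals. This function is nonconstant and 1-Lipschitz. It is even, by the symmetry of the nodes and the uniqueness of $d(y)$. These three properties make $U$ a plateau, $g$ monotone and $g$ symmetric, respectively.

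Each set $\{\psi<z_+\}$ is empty, is the whole line, or is the union of the intervals for some $y$. In every case its indicator is orthogonal to $H_1,\dots,H_{k-1}$. By (5), $k(U)\ge k$. ∎

When this teacher is frozen, statistical query students need $N^{k/2-o(1)}$ examples. When its two units drift at different, sufficiently small rates of order $1/N$, $O(N)$ examples give any fixed accuracy. When they drift at the same rate on the sphere, $N^{3+o(1)}$ examples suffice, with $T$ of that order.

## V. A cryptographic test

One may ask whether the gain depends on the choice of the statistical query model. It does not, if $g$ may depend on $N$. Consider
$$g(z)=\tfrac12\operatorname{sign}z_++\tfrac14\cos\big(6\sqrt N\,z_-\big).\tag{15}$$

We use the hardness of continuous learning with errors [25]. Let $w$ be a uniform unit vector in $\mathbb R^d$. A sample consists of $y\sim\mathcal N(0,I_d/2\pi)$ and $\zeta=\gamma\,w\cdot y+\nu \bmod 1$, where $\nu\sim\mathcal N(0,\beta^2/2\pi)$. Suppose that $\gamma\ge2\sqrt d$, that $0<\beta<1$, and that $\gamma/\beta$ is polynomially bounded.

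Bruna, Regev, Song and Tang proved the following. An efficient algorithm that distinguishes such samples from samples with $\zeta$ uniform and independent yields efficient quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 5.** *Fix a rational $\rho$ with $|\rho|\le1/4$. Let the teacher (15) start from a uniformly random pair of unit vectors with $B_1\cdot B_2=\rho$.*

*(a) Under normalized drift with $D=I$ and any polynomial $T\ge N^{13}$, a polynomial-time student achieves $\mathbb E\mathcal E\to0$. The teacher moves by $O_P(1/N)$ during the whole of learning.*

*(b) If the teacher is frozen, a polynomial-time student with $\mathbb E\mathcal E\to0$ would yield the quantum lattice algorithms above.*

*Proof.* (a) Take $W=1$. For unit vectors $B_1,B_2$ we have $B_+\perp B_-$, and initially $|B_\pm|^2=1\pm\rho$. Put $u=B_+/|B_+|$. The cosine is even in $x$, so $h=u/\sqrt{2\pi}$ for every full-rank $B$. Hence
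$$A_1=A_2=\frac{I-uu^\top}{2\sqrt{\pi(1+\rho)}},\qquad Q=\frac{2(I-uu^\top)-B_-B_-^\top}{4\pi(1+\rho)} .$$
The eigenvalues of $Q$ are $0$ along $B_+$, $1/4\pi$ along $B_-$, and $1/[2\pi(1+\rho)]$ in all other directions. They are separated by constant gaps.

Apply Lemma 4 with $m=N^3$ and $\ell=\lceil T/N^5\rceil$, which gives $\eta=O(1/N)$. The two lowest eigenvectors of $\hat Q$ determine $B_+$ and $B_-$ within $O_P(1/N)$, up to signs. The sign of $B_+$ is read from $\hat h_1$, and that of $B_-$ does not matter.

By (3), the teacher has moved by $O_P(1/N)$. Substituting the estimates in (15) changes the argument of the cosine by $O_P(N^{-1/2})$ in $L^2$. It changes the sign term on a set of vanishing probability. So $\mathbb E\mathcal E\to0$.

(b) We adapt the reduction of [26]. Take
$$d=N-1,\qquad\gamma=6\sqrt{N(1-\rho)/2\pi}>2\sqrt N,\qquad e^{-\pi\beta^2}=1/2 .$$
From a sample $(y,\zeta)$ and a fresh standard Gaussian $x_0$, form $x=(x_0,\sqrt{2\pi}\,y)$. Draw a label with mean $\frac12\operatorname{sign}x_0+\frac12\cos2\pi\zeta$.

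Given $x$, this label has mean (15), with $B_+=\sqrt{1+\rho}\,(1,0)$ and $B_-=\sqrt{1-\rho}\,(0,w)$. One random rotation, applied to all inputs, gives the teacher the required law.

If $\mathcal E\to0$, then on fresh samples the mean of $\hat g(x)\cos2\pi\zeta$ tends to $1/16$. If $\zeta$ is uniform and independent, this mean is zero for every $\hat g$. An empirical average distinguishes the two cases. ∎

## VI. Conclusions

Random drift carries information about the teacher, and this information can be computationally decisive.

- **Drift selects the plateaus.** Under free drift, the critical exponent is set by the invariant plateaus alone. The frozen theory corresponds to equal rates, where every subspace is invariant.

- **Permutation symmetry is broken, as anticipated in [1].** Distinct rates let first-order Hebbian steps learn every monotone teacher. With equal rates on the sphere, $T\gg N^3$ is enough.

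- **Old weights and fluctuations are useful.** The student of Theorem 1 gains from keeping outdated vectors. The student of Theorem 2 gains from measuring how its Hebb vector fluctuates.

- **Exact normalization matters.** The drifts (1) and (2) have the same overlap decay for large $N$, yet with equal rates their exponents can differ by an arbitrary amount.

- **Limitations.** The large gains occur for teachers with large $\kappa_0$. Many standard networks already have $\kappa_0\le2$ [10], and for them drift does not change the exponent. We have not bounded the constants, which depend on $g$, $K$ and $D$. For normalized drift with repeated rates, our bounds determine $\theta$ when $\kappa_{\rm unit}\ge6$ and may leave a gap otherwise.

It remains open whether plain gradient descent can exploit either mechanism, and what happens when the number of hidden units grows with $N$.
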